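# Asymptotically Optimal Regret for Position-based Bandits with Adversarially Drifting Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Position bias in online advertising changes with the page and the hour. We study the position-based multiple-play bandit in which the ads have fixed, distinct attraction probabilities, while an adaptive adversary chooses a hidden position bias in every round. The slots keep their order, and the top slot is examined with probability bounded away from zero. We give one algorithm with $O(\log T)$ regret against every such adversary. When the running average of the examination distribution approaches an unknown compact convex set with strictly ordered, positive biases, the algorithm attains the exact worst-case coefficient of $\log T$. This coefficient is the largest stationary Graves–Lai constant on that set. For a constant bias it equals the optimal coefficient of Komiyama, Honda and Takeda. The result follows from a general theorem on compact structured bandit models with finitely many actions and outcomes, under drift within a convex set separated from the models that favor another action. The guarantees are asymptotic, and the algorithm is not computationally efficient.

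## 1 Introduction

An advertising system has to learn which ads attract clicks, although it cannot see which slots a user looked at. The position-based model (PBM) writes the probability of a click on ad $i$ in slot $l$ as $\theta_i\kappa_l$, where $\theta_i$ is the attraction of the ad and $\kappa_l$ is the position bias.

Lagrée et al. [13] studied this bandit problem with known $\kappa$. Komiyama, Honda and Takeda [12] pointed out that $\kappa$ is hard to compute beforehand, because click trends change during the day and an ad network serves thousands of pages. They found the optimal regret $C^*(\theta,\kappa)\log T$ for unknown $\kappa$, and attained it with PMED-Hinge under a uniqueness assumption. However, their model still has a single $\kappa$ for all rounds, so it excludes the variation that motivated it. Every deterministic algorithm, including theirs, can be driven to linear regret by arbitrarily small variation (Appendix A).

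Randomizing the positions allows ads to be compared without estimating the bias [16]. TopRank [14] and UniRank [7] use this idea to obtain logarithmic regret in stationary click models, so one may expect logarithmic regret under drift too. Best-of-both-worlds algorithms tolerate drifting rewards that keep fixed gaps [17, 18], and such an algorithm exists for the PBM [3]. None of these bounds gives the exact coefficient of $\log T$.

Exact coefficients come from the theory of Graves and Lai [8], and are attained in broad classes of stationary problems [4, 5, 11]. These algorithms estimate the model, compute its optimal exploration rates, and confirm the best action by a likelihood test. Drift undermines this plan in two ways. The likelihood is misspecified, and rates computed from the past need not suit the future.

We make three contributions. First, we extend the Graves–Lai theory to adversarial drift (Theorem 4). The result covers every compact model with finitely many actions and outcomes, when the drift stays in a compact convex set that identifies the best action. It needs no uniqueness or continuity of the optimal rates. Second, we determine the optimal worst-case coefficient for a drifting position bias whose long-run averages are strictly ordered and positive (Theorem 5). Third, we evaluate this coefficient (Theorem 3). It equals $C^*(\theta,\kappa)$ for a constant bias, so protection against drift costs nothing in the leading term. We also give a closed form that is accurate within a factor $1-\max_i\theta_i$.

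## 2 Problem Setup

### 2.1 Drifting Position Bias

There are $K$ arms and $L<K$ slots. The attractions satisfy $1>\theta_1>\dots>\theta_K>0$, and the system knows neither their values nor their order. Each round has an observed *label* in a finite set $\mathcal C$, such as a page type or an hour. If $|\mathcal C|=1$, the system has no side information.

An *examination law* $G$ is a distribution of pairs $(c,E)$, where $c\in\mathcal C$ and $E\subseteq[L]$ is the set of examined slots. Let $\kappa_{c,l}(G)$ be the probability that the label is $c$ and $l\in E$. Define
$$\mathcal G=\{G:\kappa_{c,1}\ge\dots\ge\kappa_{c,L}\ \ \forall c\},\qquad \mathcal G^\circ=\{G:\kappa_{c,1}>\dots>\kappa_{c,L}>0\ \ \forall c\}.$$
Examinations of different slots may be correlated.

In round $t$, an adversary who knows $\theta$, the algorithm and the past chooses $G_t\in\mathcal G$, and $(c_t,E_t)$ is drawn from $G_t$. The system sees $c_t$ and selects an allocation $I(t)$ of $L$ distinct arms, possibly at random. Each slot $l\in E_t$ is clicked independently with probability $\theta_{I_l(t)}$. The system sees the clicks but not $G_t$ or $E_t$. Its expected regret is
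$$\mathbb E[\mathrm{Reg}(T)]=\mathbb E\sum_{t\le T}\sum_{l\in E_t}(\theta_l-\theta_{I_l(t)}).$$

The adversary is *admissible* if $\sum_c\kappa_{c,1}(G_t)\ge\eta$ for all $t$ and some unknown constant $\eta>0$. The model of [12] has one label, a constant product law, and $\kappa_1=1$.

### 2.2 Structured Bandits with Drift

Let $\mathcal A$ and $\mathcal X$ be finite sets of actions and outcomes, with $A=|\mathcal A|$ and $D=A|\mathcal X|$. A *kernel* $P=(P_a)_{a\in\mathcal A}$ gives an outcome distribution for each action. The kernels form a compact convex set $\mathcal P\subset\mathbb R^D$, on which $\|\cdot\|$ is the Euclidean norm. The mean reward $\mu_a(P)$ is a known affine function of $P$, and $\Delta_a(P)=\max_b\mu_b(P)-\mu_a(P)$.

A *model* is a known family of compact sets $\mathcal M_a\subseteq\mathcal P$, at least two of them nonempty, such that $\Delta_a=0$ on $\mathcal M_a$. These sets need not be convex. Put
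$$\mathcal B_a=\bigcup_{b\ne a}\mathcal M_b,\qquad \mathcal M_a^\circ=\mathcal M_a\setminus\mathcal B_a .$$

In each round the adversary chooses $P_t$ from the past and its own randomness. The system chooses $a_t$ using fresh randomness, observes $X_t\sim P_{t,a_t}$, and incurs regret $\Delta_{a_t}(P_t)$. The adversary is *admissible* if there are an action $a^*$ and a compact convex set $H\subseteq\mathcal M^\circ_{a^*}$ that contains every $P_t$. It *averages into* a nonempty compact convex set $S$ if
$$\mathrm{dist}(\bar P_t,S)\to0\ \text{ in probability},\qquad \bar P_t=\frac1t\sum_{s\le t}P_s .$$
This always holds for $S=H$. We use the same term for the laws $G_t$. The system does not know $a^*$, $H$ or $S$.

Section 2.1 is a special case. An action is a map from labels to allocations, and an outcome is a label together with a set of clicks. This loses no generality, since an algorithm can draw its response to every label in advance. Let $P(\theta,G)$ be the resulting kernel, which is linear in $G$. For a constant map $a$, let $\mathcal M_a$ consist of all $P(\theta',G')$ with $\theta'\in[0,1]^K$ and $G'\in\mathcal G$ such that $a$ lists $L$ largest entries of $\theta'$ in non-increasing order. For other maps let $\mathcal M_a=\emptyset$.

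If the top slot is examined with positive probability, its click rates determine $\theta$ up to scale. Then $P(\theta,G)\in\mathcal M^\circ_{a^*}$ for $a^*=(1,\dots,L)$. Hence an admissible adversary of Section 2.1 is admissible here, with $H=\{P(\theta,G):G\in\mathcal G,\ \sum_c\kappa_{c,1}(G)\ge\eta\}$.

## 3 Regret Lower Bound

For $P\in\mathcal M_a^\circ$, let $\mathcal B(P)=\{P'\in\mathcal B_a:P'_a=P_a\}$ be the alternatives that playing $a$ cannot rule out. With $0\cdot\infty=0$, the Graves–Lai constant is
$$C(P)=\inf\Big\{\sum_bq_b\Delta_b(P):\ q\ge0,\ \ \sum_bq_b\,\mathrm{KL}(P_b,P'_b)\ge1\ \ \forall P'\in\mathcal B(P)\Big\}.\tag{1}$$
We write $C(\theta,G)=C(P(\theta,G))$.

Call $P\in\mathcal M_a^\circ$ *regular* if $a$ is its only optimal action, and the kernels $P'\in\mathcal B(P)\cap\bigcup_b\mathcal M_b^\circ$ with $\Delta_a(P')>0$ are dense in $\mathcal B(P)$. An algorithm is *strongly consistent* if its expected regret is $o(T^\alpha)$ for all $\alpha>0$ whenever $P_t$ is a constant element of $\bigcup_a\mathcal M_a^\circ$. The following is the bound of [8] in our notation.

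**Theorem 1.** (Lower bound) *If $P$ is regular and $P_t\equiv P$, every strongly consistent algorithm satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\ge C(P)\log T-o(\log T).$$

**Lemma 2.** (Regularity) *$P(\theta,G)$ is regular for every $G\in\mathcal G^\circ$.*

Both proofs are in Appendix C. An adversary that must average into a set $S$ of regular kernels can therefore force the coefficient $\sup_SC$ without drifting at all. Our main result is that drift gives it no further advantage.

## 4 Algorithm

We call the algorithm Calibrated Minimum Empirical Divergence (CMED). Like PMED [12], it plays an action once the data are far from all alternatives. Two further ideas handle the drift.

First, experiments occur at random times, so their counts reflect a weighted average of the kernels $P_t$. This average lies in $H$, which keeps the divergence test valid. Convexity has a similar role in adversarial hypothesis testing [2].

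Second, exploration rates are computed from a *calibrated forecast*. A single forecast may be badly wrong, but the rounds that share a forecast average to approximately that forecast. We use the fixed-point calibration of [6, 9], which works even when the adversary knows the forecast. Responding to calibrated forecasts is a known way to adapt to a restricted opponent in repeated games [1].

### 4.1 Divergences and Exploration Rates

Let $h(y,m)=y\log(y/m)-y+m$. For an integer $r\ge1$, define its truncation
$$h_r(y,m)=\max_{\lambda\in\Lambda_r}\{\lambda y-(e^\lambda-1)m\},\qquad\Lambda_r=2^{-r}\mathbb Z\cap[-r,r].$$
For counts $Y\in[0,\infty)^{\mathcal A\times\mathcal X}$ and exposures $w\in[0,\infty)^{\mathcal A}$, the evidence for action $a$ is
$$\Gamma_r^a(Y,w)=\min_{P'\in\mathcal B_a}\sum_{b,x}h_r\big(Y(b,x),\,w_bP'_b(x)\big).$$
Write $(q\circ P)(b,x)=q_bP_b(x)$ and $(Y/q)(b,x)=Y(b,x)/q_b$. Put $F_r^a(q,P)=\Gamma^a_r(q\circ P,q)$. We replace (1) by the penalized problem
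$$J_r(q,P)=\sum_bq_b\Delta_b(P)+r\Big(1-\max_aF_r^a(q,P)\Big)_+,\qquad J_r^*(P)=\min_{q\in[1/r,r]^{\mathcal A}}J_r(q,P).\tag{2}$$

### 4.2 CMED Algorithm

From round $A$ on, time is divided into epochs $r=1,2,\dots$. Epoch $r$ consists of $n_r=r^{4D+8}$ consecutive blocks. A block of this epoch that starts in round $u$ ends in round $2^ru-1$. Block $j$ has weight $\ell_j=\sum_{t\in\text{block }j}1/t\in[r/2,2r]$, and the epoch has weight $W_r=\sum_j\ell_j$.

For epoch $r$, fix an $r^{-4}$-net $\mathcal N_r$ of $\mathcal P$ with $O(r^{4D})$ points. For $g\in\mathcal N_r$ and $f\in\mathcal P$, let $\varphi_g(f)$ be proportional to $(2r^{-4}-\|f-g\|)_+$, normalized so that $\sum_g\varphi_g(f)=1$. Let $q^g$ attain $J_r^*(g)$. Put $\beta(t)=\log t+2\log\log(t+2)$.

**Algorithm 1 (CMED).** Initialize $Z_a=0$ for all $a$, and the reserve counts $Y_0=0$, $m_0=0$. Before round $A$, use only Steps 2(b) and 2(c). At the start of epoch $r$, set $Y_g=0$ for all $g\in\mathcal N_r$.

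1. At the start of block $j$, compute $R_g=Y_g/q^g-\sum_{i<j}\ell_i\varphi_g(f_i)f_i$, where the sum is over the earlier blocks of the epoch. Choose a forecast $f_j\in\mathcal P$ such that
$$\Big\langle\sum_g\varphi_g(f_j)R_g,\ P-f_j\Big\rangle\le0\qquad\text{for all }P\in\mathcal P.\tag{3}$$
2. In each round $t$ of block $j$, do one of the following.
   - (a) *Experiment.* Select at most one pair $(g,b)$, each with probability $\varphi_g(f_j)q^g_b/t$. If a pair is selected, play $b$ and add one to $Y_g(b,X_t)$.
   - (b) *Exploitation.* Otherwise compute $Z_a^0=\sup_{s\in\mathbb N}\{\Gamma_s^a(Y_0,m_0\mathbf 1/A)-3sD\}$, where $\mathbb N=\{1,2,\dots\}$. If some action has $Z_a+Z^0_a\ge\beta(t)$, play the first such action.
   - (c) *Reserve.* If there is none, play a uniformly random action $b$, and add one to $Y_0(b,X_t)$ and to $m_0$.
3. At the end of the epoch, put $m_g=\sum_j\ell_j\varphi_g(f_j)$. Add $\sum_g\{\Gamma_r^a(Y_g,m_gq^g)-2rD\}$ to each $Z_a$.

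The probabilities in Step 2(a) sum to at most $Ar/t\le1$, because epoch $r$ starts no earlier than round $2^{r-1}A$. A solution of (3) exists by Brouwer's theorem: take a fixed point of the continuous map that sends $f$ to the projection of $f+\sum_g\varphi_g(f)R_g$ onto $\mathcal P$.

## 5 Optimizations

We now evaluate (1) for position bias. For $l<L$ and $i>L$, define
$$y_l=\min_{c}\frac{(\theta_l-\theta_{l+1})(\kappa_{c,l}-\kappa_{c,l+1})}{\kappa_{c,l}\,h(\theta_{l+1},\theta_l)+\kappa_{c,l+1}\,h(\theta_l,\theta_{l+1})},\qquad y_i=\frac{\theta_L-\theta_i}{h(\theta_i,\theta_L)},$$
and let $C_0(\theta,G)=\sum_{l<L}y_l+\sum_{i>L}y_i$.

**Theorem 3.** (Value of the program) *Let $G\in\mathcal G^\circ$.*

1. *If there is one label and $G$ is a product law with means $1=\kappa_1>\dots>\kappa_L$, then $C(\theta,G)$ equals the constant $C^*(\theta,\kappa)$ of [12, Theorem 2].*
2. *$C(\theta,G)\le\min_cC(\theta,G(\cdot\mid c))$.*
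3. *$(1-\theta_1)\,C_0(\theta,G)\le C(\theta,G)\le C_0(\theta,G)$.*

The proof is in Appendix D. Part 1 shows that the larger model needed for drift adds no relevant alternative at a stationary PBM. Part 2 shows that a network of labeled pages costs no more than its cheapest page. Part 3 shows that, at low attractions, the bias matters essentially only through its means and only for ordering the top arms. The eight advertising queries in [12, Table 1] all have $\theta_1\le0.147$.

**Example.** Take $L=3$ and two equally frequent pages with biases $(1,\varepsilon^2,\varepsilon^2-\varepsilon^3)$ and $(\varepsilon,\varepsilon-\varepsilon^2,\varepsilon^2)$. Put $\bar y_l=(\theta_l-\theta_{l+1})/h(\theta_{l+1},\theta_l)$. As $\varepsilon\to0$, the ordering cost $y_1+y_2$ has the following limits.

| First page alone | Second page alone | Both, unlabeled | Both, labeled |
|---|---|---|---|
| $\bar y_1$ | $\bar y_2$ | $\bar y_1+\bar y_2$ | $0$ |

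Rescaling $\theta$ does not change $C_0$. By Part 3, a hidden mixture of pages can therefore be strictly harder than each of the pages.

## 6 Analysis

**Theorem 4.** (The Graves–Lai bound under drift) *Fix any model of Section 2.2. Suppose that an admissible adversary with best action $a^*$ averages into a compact convex set $S\subseteq\mathcal M^\circ_{a^*}$. Then $C_S=\sup_{P\in S}C(P)$ is finite, and CMED satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le C_S\log T+o(\log T).$$

The proof is in Appendix E. Taking $S=H$ gives logarithmic regret against every admissible adversary, so CMED is strongly consistent. Combining Theorem 4 with Theorem 1, Lemma 2 and the embedding of Section 2.2 gives the following.

**Theorem 5.** (Optimality under drifting position bias) *In the model of Section 2.1, CMED has expected regret $O(\log T)$ against every admissible adversary. For every $\theta$ and every nonempty compact convex $S\subset\mathcal G^\circ$,*
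$$\sup\ \limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}=\sup_{G\in S}C(\theta,G),$$
*where the first supremum is over admissible adversaries that average into $S$. No strongly consistent algorithm makes the left side smaller, even if it is designed for this $S$.*

Three cases illustrate the theorem.

- **Constant bias.** CMED attains $C^*(\theta,\kappa)$ at every instance of [12], with no uniqueness assumption.
- **Convergent averages.** If the averages of $G_t$ converge to $\bar G\in\mathcal G^\circ$, as for a periodic click trend, the coefficient is at most $C(\theta,\bar G)$. No rate of convergence is required.
- **Arbitrary variation.** Suppose examinations are independent and $\kappa(t)$ moves freely in a compact set of strictly decreasing positive vectors. Then $S$ can be taken to be the set of mixtures of these product laws. Drawing $\kappa(t)$ i.i.d. realizes any mixture, so an adaptive adversary is asymptotically no stronger than an i.i.d. one.

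The optimality in Theorem 5 is over a class of adversaries. On a particular sequence, an algorithm may do better by exploiting a pattern that the labels do not record.

## 7 Conclusion

We determined the optimal worst-case coefficient of logarithmic regret when the position bias changes in every round and has strictly ordered, positive long-run averages. The argument applies to compact structured models with finitely many actions and outcomes, under admissible drift. CMED uses very large nets and a fixed-point computation, and we give no useful finite-time bound. Attaining the same coefficient efficiently remains open.

## References

[1] A. Bernstein, S. Mannor, and N. Shimkin. Opportunistic approachability and generalized no-regret problems. *Math. Oper. Res.*, 39(4), 2014.

[2] F. Brandão, A. Harrow, J. Lee, and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*, 66(8), 2020.

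[3] C. Chen, C. Zhao, and S. Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. In *AAAI*, 2022.

[4] R. Combes, S. Magureanu, and A. Proutiere. Minimal exploration in structured stochastic bandits. In *NIPS*, 2017.

[5] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR*, 2023.

[6] D. Foster and S. Hart. Forecast hedging and calibration. *J. Political Economy*, 129(12), 2021.

[7] C.-S. Gauthier, R. Gaudel, and E. Fromont. UniRank: Unimodal bandit algorithm for online ranking. In *ICML*, 2022.

[8] T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35(3), 1997.

[9] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. *J. Comput. Syst. Sci.*, 74(1), 2008.

[10] E. Kaufmann and W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 22, 2021.

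[11] J. Komiyama, J. Honda, and H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. In *NIPS*, 2015.

[12] J. Komiyama, J. Honda, and A. Takeda. Position-based multiple-play bandit problem with unknown position bias. In *NIPS*, 2017.

[13] P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. In *NIPS*, 2016.

[14] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018.

[15] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[16] F. Radlinski and T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. In *AAAI*, 2006.

[17] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[18] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

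## A Case in which Deterministic Algorithms Fail

Take one label and independent examinations. Fix $1>\kappa_1>\dots>\kappa_L>0$, and choose distinct $\theta_i$ close to $1/2$. Against a deterministic algorithm, the adversary can predict $I(t)$ and set $\kappa_l(t)=\kappa_l/(2\theta_{I_l(t)})$. These finitely many vectors are strictly decreasing and as close to $\kappa$ as desired.

Slot $l$ is then clicked with probability $\kappa_l/2$ under every allocation. Exchanging $\theta_1$ and $\theta_2$ in this construction therefore leaves the law of the allocations unchanged. Each allocation has regret bounded away from zero in at least one of the two instances. The two expected regrets thus sum to $\Omega(T)$.

## B Facts

**Fact 6.** The function $h_r$ is continuous, nonnegative, positively homogeneous, and $r$-Lipschitz in its first argument. Moreover $h_r(y,y)=0$ and $|\Lambda_r|\le e^{2r}$. As $r\to\infty$, $h_r$ increases to $h$, where $h(0,m)=m$ and $h(y,0)=\infty$ for $y>0$. The function $h$ is subadditive, and $\mathrm{KL}(p,p')=\sum_xh(p(x),p'(x))$.

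These properties follow from the definition and from $h(y,m)=\sup_{\lambda\in\mathbb R}\{\lambda y-(e^\lambda-1)m\}$. They imply that $\Gamma_r^a$ is continuous, positively homogeneous in $(Y,w)$, and $r$-Lipschitz in $Y$ for the $\ell_1$ norm. Hence $J_r(q,\cdot)$ and $J_r^*$ are $O(r^3)$-Lipschitz, uniformly over $q\in[1/r,r]^{\mathcal A}$.

**Fact 7.** For $x,y\in(0,\theta_1]$, the Bernoulli divergence satisfies $d_{\rm KL}(x,y)\le h(x,y)/(1-\theta_1)$. Indeed,
$$d_{\rm KL}(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz,\qquad h(x,y)=\int_x^y\frac{z-x}{z}\,dz .$$

We also use that, for fixed $p$, the map $p'\mapsto\mathrm{KL}(p,p')$ is continuous into $[0,\infty]$.

## C Proofs of Regret Lower Bound

*Proof of Theorem 1.* Let $a$ be the optimal action of $P$, and let $N_b$ count the plays of $b$ up to round $T$. We may assume that $\liminf\mathbb E[\mathrm{Reg}(T)]/\log T$ is finite. Along a subsequence attaining it, $\mathbb E[N_b]/\log T$ converges to a finite $q_b$ for each $b\ne a$. Put $q_a=0$.

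Take $P'$ in the dense set from the definition of regularity, and suppose that all $\mathrm{KL}(P_b,P'_b)$ are finite. The divergence decomposition and the Bretagnolle–Huber inequality [15, Lemma 15.1 and Theorem 14.2] give
$$\mathbb P(N_a\le T/2)+\mathbb P'(N_a>T/2)\ge\tfrac12\exp\Big(-\sum_b\mathbb E[N_b]\,\mathrm{KL}(P_b,P_b')\Big).$$
By strong consistency and Markov's inequality, the left side is at most $T^{-1+o(1)}$. Hence $\sum_bq_b\mathrm{KL}(P_b,P_b')\ge1$.

For $\epsilon>0$, the vector $q+\epsilon\mathbf 1$ satisfies this constraint also when some divergence is infinite. By density and continuity it is feasible in (1). Letting $\epsilon\to0$ gives $\sum_bq_b\Delta_b(P)\ge C(P)$. ∎

*Proof of Lemma 2.* The optimal action is unique by the rearrangement inequality. For $w\in\mathbb R^L$, define a linear map on signed measures by
$$(\mathsf T_wG)(c,E)=\prod_{l\in E}w_l\sum_{E'\supseteq E}G(c,E')\prod_{l\in E'\setminus E}(1-w_l).$$
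For $w\in[0,1]^L$, it retains each examined slot $l$ independently with probability $w_l$. It thus multiplies the *moment* $\sum_{E'\supseteq E}G(c,E')$ by $\prod_{l\in E}w_l$. This is a polynomial identity, so it holds for all $w$. Moments determine the measure, so $\mathsf T_v\mathsf T_w=\mathsf T_{vw}$. In subscripts, operations are coordinatewise and only the first $L$ coordinates are used.

Let $Q=\mathsf T_\theta G$ be the outcome law of $a^*$. Since $0<\theta_l<1$, the support of $Q$ is closed under removing slots from $E$. Therefore every $\mathsf T_wQ$ vanishes outside that support.

Take $P(\theta',G')\in\mathcal B(P(\theta,G))$. Then $\mathsf T_{\theta'}G'=Q$, so $\theta'_l>0$ for $l\le L$. Moreover,
$$\theta'_{l+1}\ge\theta'_l\text{ for some }l<L,\quad\text{or}\quad\theta'_i\ge\theta'_L\text{ for some }i>L.\tag{4}$$
For $s\in(0,1)$, put $w_i=1-s+s\theta'_i$ and $\theta^s_i=\theta'_i/w_i$. This transformation preserves the order of the entries and keeps them in $[0,1]$.

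Let $G^s=\mathsf T_wG'=\mathsf T_{1/\theta^s}Q$. Since $w_l<1$ exactly when $\theta'_l<1$, the law $G^s$ has the same support as $\mathsf T_{\theta'}G'=Q$. Its means are $(1-s)\kappa_{c,l}(G')+s\theta_l\kappa_{c,l}(G)$, which are positive and strictly decreasing in $l$.

It follows that $G''=\mathsf T_{1/\theta''}Q$ belongs to $\mathcal G^\circ$ for all $\theta''$ sufficiently close to $\theta^s$. Choose such a $\theta''\in(0,1)^K$ with distinct entries that satisfies one inequality of (4) strictly. Then $P(\theta'',G'')$ lies in $\mathcal M_b^\circ$ for some $b\ne a^*$, makes $a^*$ suboptimal, and gives $a^*$ the outcome law $Q$. Letting $\theta''\to\theta^s$ and $s\to0$ proves density. ∎

## D Proof of Theorem 3

*Part 1.* An alternative in (1) has $G'=\mathsf T_{\theta/\theta'}G$. Its moments factorize, so it is the product law with means $\kappa'_l=\theta_l\kappa_l/\theta'_l$. The divergence of allocation $I$ is then $\sum_ld_{\rm KL}(\theta_{I_l}\kappa_l,\theta'_{I_l}\kappa'_l)$. Replacing $(\theta',\kappa')$ by $(\kappa_1'\theta',\kappa'/\kappa_1')$ preserves the kernel and normalizes the first bias to one.

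The alternatives of [12, Eq. (1)] thus form a subset of $\mathcal B(P)$ that contains the dense set constructed in Lemma 2. By continuity they impose the same constraints. By the Birkhoff–von Neumann theorem, nonnegative weights on allocations correspond to the nonnegative matrices with equal row and column sums used in [12], with the same cost.

*Part 2.* Let $\pi_c>0$ be the probability of label $c$, and let $q$ be feasible for $G(\cdot\mid c)$. Give weight $q_I/\pi_c$ to the action that uses $I$ on label $c$ and $a^*$ elsewhere. The cost is unchanged. Every alternative has the same label probabilities as $G$, and conditioning it on $c$ gives an alternative for $G(\cdot\mid c)$. The new weights are therefore feasible.

*Part 3, upper bound.* Put $u_l=h(\theta_{l+1},\theta_l)$ and $v_l=h(\theta_l,\theta_{l+1})$. For $l<L$, let $c$ attain $y_l$. Give weight $1/(\kappa_{c,l}u_l+\kappa_{c,l+1}v_l)$ to the action that differs from $a^*$ only by swapping arms $l$ and $l+1$ on label $c$. For $i>L$, fix any label $c$, and give weight $1/(\kappa_{c,L}h(\theta_i,\theta_L))$ to the action that replaces arm $L$ by $i$ on that label. The total cost is $C_0$.

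Every alternative satisfies (4) and $\theta'_l\kappa'_{c,l}=\theta_l\kappa_{c,l}$. Suppose that $\theta'_{l+1}\ge\theta'_l$, and consider the swap. Let $p_1$ and $p_2$ be the probabilities of label $c$ with a click in slot $l$ and in slot $l+1$, respectively. Then
$$p_1=\theta_{l+1}\kappa_{c,l},\quad p_1'\ge\theta_l\kappa_{c,l},\qquad p_2=\theta_l\kappa_{c,l+1},\quad p_2'\le\theta_{l+1}\kappa_{c,l+1}.$$
The probability $z$ of label $c$ with both clicks is unchanged by the swap, so it is the same under the two kernels. Data processing and subadditivity bound the divergence from below by
$$h(p_1-z,p_1'-z)+h(p_2-z,p_2'-z)\ge h(p_1,p_1')+h(p_2,p_2')\ge\kappa_{c,l}u_l+\kappa_{c,l+1}v_l .$$
If instead $\theta'_i\ge\theta'_L$, the click in slot $L$ gives divergence at least $\kappa_{c,L}h(\theta_i,\theta_L)$. The weights are thus feasible.

*Part 3, lower bound.* We use $K-1$ alternatives $P^j\in\mathcal B(P)$, indexed by $j\in[K]\setminus\{L\}$.

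- For $j=l<L$, let $\rho=\theta_l/\theta_{l+1}$. Multiply $\theta_i$ by $\rho$ for all $i>l$, and retain each examined slot $m>l$ with probability $1/\rho$.
- For $j>L$, replace $\theta_j$ by $\theta_L$.

Condition on $(c,E)\sim G$. Convexity of the divergence and Fact 7 give
$$(1-\theta_1)\,\mathrm{KL}(P_a,P^j_a)\le\sum_c\Psi_j(a(c),\kappa_c).$$
Here $\Psi_j(I,\kappa)=\sum_{k:I_k=j}\kappa_kh(\theta_j,\theta_L)$ for $j>L$, and
$$\Psi_l(I,\kappa)=u_l\sum_{k\le l<I_k}\kappa_k\frac{\theta_{I_k}}{\theta_{l+1}}+v_l\sum_{I_k\le l<k}\kappa_k\frac{\theta_{I_k}}{\theta_l}\qquad(l<L).$$
It suffices to show, for each allocation $I$ and each $\kappa=\kappa_c$, that
$$\sum_jy_j\Psi_j(I,\kappa)\le\sum_k\kappa_k(\theta_k-\theta_{I_k}).\tag{5}$$
Indeed, summing (5) over labels and against any feasible $q$ gives $\sum_aq_a\Delta_a\ge(1-\theta_1)\sum_jy_j$.

Put $\delta\theta_i=\theta_i-\theta_{i+1}$ and $\delta\kappa_m=\kappa_m-\kappa_{m+1}$, with $\theta_{K+1}=\kappa_{L+1}=0$. Let
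$$\nu(i,m)=\min(i,m)-\#\{k\le m:I_k\le i\},\qquad e(i,m)=\delta\theta_i\,\delta\kappa_m\,\nu(i,m)\ge0 .$$
Telescoping shows that the right side of (5) is $\sum_{i,m}e(i,m)$, and that
$$\sum_{j>L}y_j\Psi_j=\sum_{k:I_k>L}\kappa_k(\theta_L-\theta_{I_k})=\sum_{i\ge L}\sum_me(i,m).$$
For $l<L$, telescoping also gives
$$\sum_{k\le l<I_k}\kappa_k=\kappa_l\nu(l,l)+\sum_{m<l}\delta\kappa_m\nu(l,m),\qquad\sum_{I_k\le l<k}\theta_{I_k}\le\theta_l\nu(l,l)+\sum_{i<l}\delta\theta_i\nu(i,l).$$
Let $\alpha=\kappa_lu_l/(\kappa_lu_l+\kappa_{l+1}v_l)$. Use $\theta_{I_k}\le\theta_{l+1}$ in the first sum of $\Psi_l$ and $\kappa_k\le\kappa_{l+1}$ in the second. Since $\delta\kappa_l\le\kappa_l$ and $\delta\theta_l\le\theta_l$,
$$y_l\Psi_l\le\delta\theta_l\,\delta\kappa_l\Big(\alpha\sum_{k\le l<I_k}\frac{\kappa_k}{\kappa_l}+(1-\alpha)\sum_{I_k\le l<k}\frac{\theta_{I_k}}{\theta_l}\Big)\le\alpha\sum_{m\le l}e(l,m)+(1-\alpha)\sum_{i\le l}e(i,l).$$
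This is at most $\sum_{\max(i,m)=l}e(i,m)$. These index sets are disjoint from one another and from $\{i\ge L\}$, which proves (5). ∎

## E Main Regret Bound: Proof of Theorem 4

Implicit constants may depend on the model and the adversary, but not on $r$ or $T$.

We split each round into two steps. The first reveals the selection in Step 2(a) and the outcome of the experiment, if there is one. The second reveals the rest of the round. At most one counter increases in each step. The *compensator* of a counter is the sum of its conditional probabilities of increasing. A counter minus its compensator is a martingale, whose variance is at most the expected compensator.

For an epoch $r$, define
$$P^{(j)}=\frac1{\ell_j}\sum_{t\in\text{block }j}\frac{P_t}t,\qquad P^g=\frac1{m_g}\sum_j\ell_j\varphi_g(f_j)P^{(j)} .$$
Let $P^0$ be the average of $P_t$ over the reserve rounds so far. An average with zero total weight is taken to be any point of $H$. By convexity, all these kernels lie in $H$.

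The compensator of $Y_0$ is $m_0P^0/A$. At the end of the epoch, the compensator of $Y_g$ is $m_gq^g\circ P^g$, and we put $\xi_g=Y_g/q^g-m_gP^g$. Note that $\sum_gm_g=W_r$. The next three lemmas are proved in Appendices F–H.

**Lemma 8.** (Misidentification) *The probability that some $a\ne a^*$ has $Z_a+Z_a^0\ge\beta(t)$ in round $t$ is at most $e^{-\beta(t)}$.*

**Lemma 9.** (Calibration) *Both $\mathbb E\sum_g\|\xi_g\|$ and $\mathbb E\sum_gm_g\|P^g-g\|$ are $O(r^{-4}W_r)$.*

**Lemma 10.** (Leading term) *As $r\to\infty$, $\ \mathbb E\sum_gm_gJ_r^*(P^g)\le(C_S+o(1))W_r$, and $C_S<\infty$.*

*Proof of Theorem 4.* Since $q^g$ is optimal at $g$, the Lipschitz bounds give $J_r(q^g,P^g)\le J_r^*(P^g)+O(r^3)\|P^g-g\|$. By Lemmas 9 and 10,
$$\mathbb E\sum_gm_gJ_r(q^g,P^g)\le(C_S+o(1))W_r.\tag{6}$$
Let $r_T$ be the epoch that contains $T$. Since $W_r=\Theta(r^{4D+9})$ and $\sum_{r<r_T}W_r\le\log T$, we have $\max_{r\le r_T}W_r=o(\log T)$. We bound the regret of the three kinds of round separately.

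*Experiments.* Each $\Delta_b$ is affine on $H$. The expected regret of the experiments in epoch $r$ is therefore $\mathbb E\sum_gm_g\sum_bq_b^g\Delta_b(P^g)$. By (6), the total over $r\le r_T$ is at most $(C_S+o(1))\log T$.

*Exploitation.* By Lemma 8, these rounds contribute $O(\sum_te^{-\beta(t)})=O(1)$.

*Reserve rounds.* Let $z_r$ be the amount added to $Z_{a^*}$ after epoch $r$. For $a\neq a^*$ we have $P^g\in\mathcal B_a$, so $F_r^a(q^g,P^g)=0$. The maximum in (2) is thus attained at $a^*$. By homogeneity and the Lipschitz property,
$$\Gamma^{a^*}_r(Y_g,m_gq^g)\ge m_gF_r^{a^*}(q^g,P^g)-r^2\sqrt D\,\|\xi_g\|.$$
Consequently,
$$(W_r-z_r)_+\le\frac1r\sum_gm_gJ_r(q^g,P^g)+r^2\sqrt D\sum_g\|\xi_g\|+2rD|\mathcal N_r|.$$
By (6) and Lemma 9, the expectation of the right side is $O(W_r/r)$. In every round $t\le T$,
$$\beta(t)-Z_{a^*}\le U_T:=\log A+2\log\log(T+2)+\max_{r\le r_T}W_r+\sum_{r<r_T}(W_r-z_r)_+,$$
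and we have shown that $\mathbb E[U_T]=o(\log T)$.

On the compact set $H\times\mathcal B_{a^*}$, the continuous functions $\sum_{b,x}h_s(P_b(x),P'_b(x))$ increase with $s$ to a positive limit. Hence there are $s$ and $\gamma>0$ such that $F_s^{a^*}(\mathbf 1/A,P)\ge\gamma$ on $H$. At all times, therefore,
$$Z^0_{a^*}\ge\gamma m_0-s\|Y_0-m_0P^0/A\|_1-3sD .$$
Let $m$ and $\zeta$ be the values of $m_0$ and $Y_0-m_0P^0/A$ after round $T$. In the last reserve round, $a^*$ failed the test, so $Z^0_{a^*}<U_T$. That round changed $m_0$ by one and the deviation by at most two in $\ell_1$. Thus
$$\gamma(m-1)\le U_T+s(\|\zeta\|_1+2)+3sD,$$
which also holds if $m=0$. The variance bound gives $\mathbb E\|\zeta\|_1\le\sqrt{D\,\mathbb E[m]}$. Taking expectations yields $\mathbb E[m]=o(\log T)$. Since the gaps are bounded, the theorem follows. ∎

## F Proof of Lemma 8

We use the method of mixtures (see, e.g., [10]). Fix $t$. Let $k$ range over the entries of $Y_0$ and the counters of the epochs completed before $t$. Write $Y_k$ and $M_k$ for their values and compensators. For fixed real numbers $\lambda_k$,
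$$\mathbb E\exp\sum_k\big(\lambda_kY_k-(e^{\lambda_k}-1)M_k\big)\le1.\tag{7}$$
Indeed, in a step where counter $k$ increases with conditional probability $p_k$, the factor $\exp\sum_k\lambda_kY_k$ is multiplied in conditional expectation by
$$1+\sum_kp_k(e^{\lambda_k}-1)\le\exp\sum_kp_k(e^{\lambda_k}-1).$$

Average the random variable in (7) over independent uniform choices of $\lambda_k$, from $\Lambda_r$ for counters of epoch $r$ and from $\Lambda_s$ for reserve counters. Then sum over $s\ge1$ with weights $e^{-sD}$. The resulting variable $V$ has $\mathbb E[V]\le1$. Keeping only the largest term of each average gives, for every $s$,
$$\log V\ge\sum_{r}\ \sum_{k\in\text{epoch }r}\big(h_r(Y_k,M_k)-2r\big)+\sum_{k\in\text{reserve}}h_s(Y_k,M_k)-3sD .$$
For $a\ne a^*$, the kernels $P^g$ and $P^0$ lie in $H\subseteq\mathcal B_a$. They are therefore candidates in the minima that define $\Gamma^a$, and so $Z_a+Z_a^0\le\log V$ for all such $a$. Markov's inequality completes the proof. ∎

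## G Proof of Lemma 9

During block $j$, the residual $R_g$ changes by
$$\ell_j\varphi_g(f_j)(P^{(j)}-f_j)+\xi_{g,j},$$
where $\xi_{g,j}$ is the compensated increment of $Y_g$ divided by $q^g$. Conditionally on the start of the block, $\xi_{g,j}$ has mean zero and
$$\mathbb E\sum_g\|\xi_{g,j}\|^2\le\sum_{g,b}\frac{\ell_j\varphi_g(f_j)}{q_b^g}\le2Ar^2 .$$
Since $\xi_g=\sum_j\xi_{g,j}$, we get $\mathbb E\sum_g\|\xi_g\|^2\le2Ar^2n_r$.

Expand the change of $\sum_g\|R_g\|^2$ over the block. The cross term with $\xi_{g,j}$ has mean zero. The cross term with $P^{(j)}-f_j$ is nonpositive by (3), whatever the adversary does within the block. Since $\|P-P'\|^2\le2A$ on $\mathcal P$, the squared increments have total expectation at most $16Ar^2+4Ar^2$. At the end of the epoch, therefore, $\mathbb E\sum_g\|R_g\|^2\le20Ar^2n_r$.

By the Cauchy–Schwarz inequality, both $\mathbb E\sum_g\|\xi_g\|$ and $\mathbb E\sum_g\|R_g\|$ are
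$$O\big(r\sqrt{|\mathcal N_r|\,n_r}\big)=O(r^{4D+5})=O(r^{-4}W_r).$$
Finally,
$$m_g(P^g-g)=R_g-\xi_g+\sum_j\ell_j\varphi_g(f_j)(f_j-g),$$
and the last sum has norm at most $2r^{-4}m_g$. Summing over $g$ proves the lemma. ∎

## H Proof of Lemma 10

Let $S'\subseteq\mathcal M^\circ_{a^*}$ be compact. It has positive distance from $\mathcal B_{a^*}$. By Pinsker's inequality, one sufficiently large constant vector $q$ is feasible in (1) for all $P\in S'$. Hence $C_{S'}=\sup_{S'}C$ is finite.

Fix $\epsilon>0$. We claim that there is a neighborhood of $S'$ on which $J_r^*\le C_{S'}+\epsilon$ for all large $r$.

For $P\in S'$, choose $q$ with positive entries and cost below $C(P)+\epsilon$ that satisfies every constraint of (1) strictly. Let $q^{(r)}$ be $q$ with its $a^*$ entry replaced by $r$. Its cost at $P$ is unchanged. The continuous functions
$$P'\mapsto\sum_{b,x}q_b^{(r)}h_r(P_b(x),P'_b(x))$$
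increase with $r$. Their limit exceeds one on $\mathcal B(P)$ and is infinite on the rest of $\mathcal B_{a^*}$. By compactness, there is $r_1$ with $F^{a^*}_{r_1}(q^{(r_1)},P)>1$ and $q^{(r_1)}\in[1/r_1,r_1]^{\mathcal A}$. This inequality and the strict cost bound persist near $P$. Since $F_r^{a^*}$ increases with $r$, we have $J_r^*\le C(P)+\epsilon$ near $P$ for all $r\ge r_1$. A finite subcover proves the claim.

Apply the claim to $S$ and to $H$. It gives a constant $B_\epsilon$ such that, for all large $r$,
$$J_r^*(P)\le C_S+\epsilon+B_\epsilon\,\mathrm{dist}(P,S)\qquad\text{for all }P\in H.\tag{8}$$

It remains to bound the distances. We have $P_t/t=\bar P_t-\bar P_{t-1}+\bar P_{t-1}/t$, and the first two terms telescope within each block. Since $\mathrm{dist}(\cdot,S)$ is convex and 1-Lipschitz,
$$\sum_gm_g\,\mathrm{dist}(P^g,S)\le\sum_j\ell_j\,\mathrm{dist}(P^{(j)},S)\le n_r\sqrt{2A}+\sum_{t\in\text{epoch }r}\frac{\mathrm{dist}(\bar P_{t-1},S)}t .$$
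The first term on the right is $O(W_r/r)$. The second has expectation $o(W_r)$, because the distances are bounded and tend to zero in probability. Substituting into (8) and letting $\epsilon\to0$ completes the proof. ∎
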